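# The Min-Max Complexity of Distributed Stochastic Convex Optimization over a Constraint Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a factor $\log^2 M$, the min-max error of stochastic convex optimization over a constraint set when $M$ machines communicate $R$ times and each queries $K$ feasible points per round. The result covers quadratic objectives and objectives with a Lipschitz derivative of any order. Constraints do not change the sequential rate, but they change the distributed rate by polynomial factors. For quadratics, linear speedup takes one round without constraints, about $M^{1/3}$ rounds on a ball, and about $M^{1/2}$ rounds on a cube.

## 1 Introduction

Stochastic convex optimization is classically posed over a convex set $\mathcal X$, with an oracle that answers at points of $\mathcal X$ (Nemirovski and Yudin, 1983). On one machine, the worst-case rate depends on $\mathcal X$ only through its diameter. It also does not improve when a smooth objective has more derivatives, or is quadratic (Lan, 2012).

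With several machines, the structure of the objective matters. In the intermittent communication setting, $M$ machines make $K$ sequential queries in each of $R$ rounds. Woodworth, Bullins, Shamir and Srebro (2021), hereafter WBSS, proved that on general smooth objectives one cannot beat the better of minibatch and single-machine accelerated SGD, up to logarithms. On unconstrained quadratics, however, a single round gives the full benefit of $M$ machines (Woodworth et al., 2020). WBSS therefore asked how much can be gained when the objective is close to quadratic. Under a Lipschitz Hessian they proved a lower bound for zero-respecting methods, which is polynomially below the upper bound of Yuan and Ma (2020).

These results let the algorithm query anywhere in $\mathbb R^d$ with the same variance bound. For quadratics this is a very strong privilege, because a query at $tx$, divided by $t$, has vanishing noise as $t\to\infty$. The privilege is lost when the objective is defined only on the feasible set, or when the noise is controlled only there.

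Less is known in that case. Yuan et al. (2021) give upper bounds for local dual averaging on composite problems, including quadratic ones. Novoselov et al. (2026) show that unconstrained quadratics need many rounds when the variance grows with the suboptimality, and Dvinskikh et al. (2026) study affine variational inequalities. We know of no earlier matching bounds for constrained minimization of quadratic or highly smooth objectives.

We obtain such bounds at every order of smoothness. Suppose the $k$th derivative of the objective is $Q$-Lipschitz, its gradient is $H$-Lipschitz, and the set has diameter $B$. Then the number of rounds needed to reach the statistically optimal error $\epsilon$ is, up to logarithms in $M$,

$$
R^*=\min\left\{\sqrt{\frac{HB^2}{\epsilon}},\ \ \sqrt M\left(1+\Big(\frac{QB^{k+1}}{M\epsilon}\Big)^{\frac{2}{3k+1}}\right)\right\}. \tag{1}
$$

The first entry is the cost of minibatching. The second is $\sqrt M$ times the number of iterations that an optimal $k$th-order method needs for accuracy $M\epsilon$ (Arjevani, Shamir and Shiff, 2019), although our machines see only stochastic gradients.

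This has two consequences. First, no smoothness assumption restores one-round optimality, since the $\sqrt M$ barrier already holds for quadratics on a cube. Second, higher-order smoothness does remove the dependence of the round complexity on $H$. With a Lipschitz Hessian, $\sqrt M+M^{3/14}(QB^3/\epsilon)^{2/7}$ rounds suffice on every convex set. For comparison, the guarantee of Yuan and Ma, as stated by WBSS, needs $\sqrt{HB^2/\epsilon}+(MQB^3/\epsilon)^{1/3}$ rounds without constraints.

Section 3 gives the lower bound, which applies to all randomized algorithms. Section 4 gives the matching algorithm. Section 5 shows that the shape of the set matters and lists what our results leave open.

## 2 Setting and Notation

The algorithm is given a compact convex set $\mathcal X\subset\mathbb R^d$ of Euclidean diameter at most $B$, and an integer $k\ge2$. The objective $F$ is convex on $\mathcal X$ and $k$ times continuously differentiable near $\mathcal X$. For $x,y\in\mathcal X$,

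$$
\|\nabla F(x)-\nabla F(y)\|\le H\|x-y\|,\qquad \|\nabla^kF(x)-\nabla^kF(y)\|\le Q\|x-y\|,
$$

where tensors carry the operator norm. Quadratics satisfy the second condition with $Q=0$. We write $x^*$ for a minimizer over $\mathcal X$ and $F^*=F(x^*)$.

A query **must lie in $\mathcal X$**. Using fresh randomness, the oracle returns $g(x)$ with

$$
\mathbb E g(x)=\nabla F(x),\qquad \mathbb E\|g(x)-\nabla F(x)\|^2\le\sigma^2 .
$$

We call such a pair $(F,g)$ admissible.

Algorithms follow the model of Woodworth et al. (2018). A query may depend on shared random coins, on all answers from earlier rounds, and on the same machine's earlier answers in the current round. The output $\hat x\in\mathcal X$ may depend on everything. Computation and message length are not charged.

Throughout, $H,B,\sigma>0$ and $Q\ge0$. The letters $c,C$ denote positive constants that depend only on $k$. We write $s=\sigma/\sqrt K$ for the noise level of one machine over one round, and set

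$$
D=\Big(\frac{QB^k}{s\sqrt R}\Big)^{\frac{2}{3k-1}},\qquad
\mathcal C=\min\left\{\frac{HB^2}{R^2},\ \frac{\sigma B}{\sqrt{KR}},\ \frac{1+D}{R}\cdot\frac{\sigma B}{\sqrt{KR}}\right\}.
$$

## 3 The Lower Bound

**Theorem 1.** *For all values of the parameters there is a polytope $\mathcal X$ of diameter at most $B$, in dimension polynomial in $M,K,R$ and $1+HB/\sigma$, with the following property. For every algorithm, some admissible pair forces*

$$
\mathbb EF(\hat x)-F^*\ \ge\ c\left(\frac{HB^2}{K^2R^2}+\frac{\sigma B}{\sqrt{MKR}}+\frac{\mathcal C}{\log^2(2M)}\right).
$$

*If $Q=0$, one may take $\mathcal X$ to be a cube and $F$ to be quadratic.*

When $D\ge R$, this is the rate of WBSS for general smooth objectives. When $k=2$, the last entry of $\mathcal C$ equals

$$
\frac{\sigma B}{K^{1/2}R^{3/2}}+\frac{Q^{2/5}\sigma^{3/5}B^{9/5}}{K^{3/10}R^{17/10}} .
$$

For $1\le D\le R$, this exceeds their Lipschitz-Hessian term $\sqrt{Q\sigma}\,B^2/(K^{1/4}R^2)$ by a factor of order $(R/D)^{1/4}$.

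**Proof sketch.** We start from the chain $\sum_j(z_{j-1}-z_j)^2$ of Nesterov (2004), written in hidden coordinates. As in Arjevani, Carmon et al. (2019) and WBSS, the oracle reveals the next coordinate with probability $1/K$. The variance bound permits this only if the derivative in that coordinate is $O(s)$ at every allowed query.

The algorithm will try to enlarge this derivative by stretching the last known link. The curvature of a link must therefore fade as the link is stretched. If each link is handled on its own, the curvature fades over a short distance, and the higher derivatives are large.

We use the feasible set to make it fade slowly. The set is a flow polytope of a tree, and the hidden coordinates lie along one path. Feasibility forces $z_1\ge z_2\ge\cdots$, so stretching one link separates whole groups of coordinates. Split the indices into consecutive groups $I_i$ of size $\theta$, and define

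$$
\Phi(z)=\sum_{i=1}^{J}\frac{E_i(z)}{\rho_i(z)},\qquad E_i=\sum_{j\in I_i}(z_{j-1}-z_j)^2,\qquad
\rho_i=2+\frac1\theta\sum_{j\in I_{i-1}}z_j-\sqrt{1+\frac1\theta\sum_{j\in I_{i+1}}z_j^2}. \tag{2}
$$

The denominator $\rho_i$ has three useful properties:

- It is concave, so $\Phi$ is convex.
- It exceeds the stretch of every link in $I_i$, so the next derivative is bounded.
- It varies only over distances of order $\sqrt\theta$, so the higher derivatives are small.

Taking $J\approx D$ gives the theorem. The details are in Appendices A and B.

## 4 A Matching Upper Bound and an Optimal Algorithm

**Theorem 2.** *For every $\mathcal X$ there is an algorithm such that, for every admissible pair,*

$$
\mathbb EF(\hat x)-F^*\ \le\ C\left(\frac{HB^2}{K^2R^2}+\frac{\sigma B}{\sqrt{MKR}}+\mathcal C\right).
$$

The first two entries of $\mathcal C$ are attained by minibatch and single-machine versions of AC-SA (Lan, 2012). We now describe the method that attains the third.

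All machines estimate gradients along a predicted trajectory. One machine then runs an accelerated method and estimates only the *difference* between the true and predicted gradients. It reduces the noise in this difference by querying farther away and interpolating back. The difficulty is that the distant queries must be feasible, yet close enough for interpolation to be accurate.

The nested structure follows gradient sliding (Lan, 2016; Kovalev et al., 2022) and contracting proximal methods (Doikov and Nesterov, 2020). Extrapolated queries were used for unconstrained variance reduction by Arnold et al. (2019) and Cutkosky and Mehta (2020). Our method extrapolates by reassigning weight among recent iterates, which preserves feasibility, and it keeps those iterates close together by averaging at two time scales.

**Steps.** A state is a triple $S=(A,Ax,v)$ with $A>0$ and $x,v\in\mathcal X$. We call $A$ its mass. A step of weight $a$ uses an estimate $g$ of $\nabla F(y)$:

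$$
A'=A+a,\qquad y=\frac{Ax+av}{A'},\qquad v'=\Pi_{\mathcal X}(v-ag),\qquad A'x'=Ax+av'. \tag{3}
$$

States form a convex set, and we average them by

$$
\operatorname{Av}(S_0,\dots,S_n)=\frac13\Big(S_0+S_n+\frac1n\sum_{t=1}^nS_t\Big)=S_0+\sum_{t=1}^nc_t(S_t-S_{t-1}),
$$

where $c_t=\frac13+\frac{n-t+1}{3n}\in[\frac13,\frac23]$.

**Blocks.** A block makes $K$ steps of equal weight $a$ from a state $S_0$. Its gradient points $y_t$, and their predictions $y_t^\circ$, are

$$
y_t=\frac{A_0x_0+ta\,w_t}{A_t},\qquad y_t^\circ=\frac{A_0x_0+ta\,v_0}{A_t},\qquad w_t=\frac1t\Big(v_{t-1}+\sum_{j=1}^{t-1}v_j\Big).
$$

The block has three phases.

1. Every machine queries each $y_t^\circ$. Let $g_t^\circ$ be the average answer.
2. One machine makes the $K$ steps with $g_t=g_t^\circ+\hat h_t$. Here $\hat h_t$ estimates $\nabla F(y_t)-\nabla F(y_t^\circ)$ and is defined below.
3. Every machine queries each $y_t$, with average answer $g_t'$. Put $e=a\sum_tc_t(g_t'-g_t)$. Return $\operatorname{Av}(S_0,\dots,S_K)$ with its last component $\bar v$ replaced by $\Pi_{\mathcal X}(\bar v-e)$.

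**Windows.** A window has parameters $\theta\in\mathbb N$ and $\alpha>0$. From a state $S^0=(A^0,A^0x^0,v^0)$, it runs $\theta$ consecutive blocks with weights $a_r=r\alpha/(\theta K)$. They produce $S^1,\dots,S^\theta$, and the window returns $\operatorname{Av}(S^0,\dots,S^\theta)$.

**The difference estimate.** Before block $r$ of a window, we can write $A^{r-1}x^{r-1}=A^0x^0+m_r\bar u_r$. Here $m_r=A^{r-1}-A^0$, and $\bar u_r\in\mathcal X$ is an average of the points $v_t$ used so far in the window. We set $\bar u_1=v^0$. At step $t$ of block $r$, let

$$
m=m_r+ta_r,\quad \gamma=\frac{ta_r}{m},\quad \bar y=\frac{A^0x^0+m\bar u_r}{A_t},\quad q=\frac{m(w_t-\bar u_r)}{A_t},\quad q^\circ=\frac{m(v_0-\bar u_r)}{A_t}.
$$

Then $y_t=\bar y+\gamma q$ and $y_t^\circ=\bar y+\gamma q^\circ$. Moreover, $\bar y+\tau q$ and $\bar y+\tau q^\circ$ are feasible for every $\tau\in[0,1]$. We need to estimate $h(\gamma)$, where

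$$
h(\tau)=\nabla F(\bar y+\tau q)-\nabla F(\bar y+\tau q^\circ).
$$

Set $\Lambda=Q\|q-q^\circ\|\max\{\|q\|,\|q^\circ\|\}^{k-1}$ and $\tau_*=\min\{1,(s/\Lambda)^{1/k}\}$, with $\tau_*=1$ if $\Lambda=0$.

- If $\tau_*<\gamma$, estimate $h(\gamma)$ directly with two queries.
- Otherwise, estimate $h(i\tau_*/(k-1))$ with two queries for each $i=1,\dots,k-1$. Interpolate these values and $h(0)=0$ by a polynomial of degree at most $k-1$, and let $\hat h_t$ be its value at $\gamma$.

A block therefore takes at most $2k$ rounds. The algorithm runs windows with $\theta\approx R/(1+D)$ inside a doubling scheme, which Appendix C specifies.

**Corollary 1.** *Let $\epsilon=\sigma B/\sqrt{MKR}$, and suppose $\epsilon\ge HB^2/(KR)^2$. If $R\ge R^*$, then error $C\epsilon$ is attainable on every set. Conversely, fix $C_0$ and let $M$ exceed a constant depending on $C_0$ and $k$. If error $C_0\epsilon$ is attainable on every set, then $R=\Omega(R^*/\log^2M)$.*

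## 5 Beyond the Worst Case: Escaping the Lower Bound

### 5.1 Relying on a Round Feasible Set

On a cube, a short vector may have little room to be lengthened, because it can be concentrated on few coordinates. On a ball, every vector can be lengthened to the full diameter. This changes the rate.

**Theorem 3.** *For quadratic objectives over Euclidean balls of diameter $B$, the bounds of Theorems 1 and 2 both hold with $\mathcal C$ replaced by*

$$
\min\Big\{\frac{HB^2}{R^2},\ \frac{\sigma B}{\sqrt K\,R^2}\Big\}.
$$

For large $H$, linear speedup on quadratics thus takes about $M^{1/3}$ rounds on a ball and about $M^{1/2}$ rounds on a cube. By Theorem 2, no set is harder than the cube for quadratics, up to logarithms. We do not have a characterization for each individual set.

### 5.2 Infeasible Queries and Stronger Oracles

The restriction to feasible queries is essential, as the one-round method for unconstrained quadratics shows. Theorem 2 applies to an unconstrained problem if we take $\mathcal X$ to be a ball containing a minimizer, but we do not claim that it is tight there.

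Like the oracle of WBSS, our hard oracle is not the gradient of a random $H$-smooth loss. Theorem 1 therefore does not address such losses, nor the Hessian-vector products used by Bullins et al. (2021).

Finally, our algorithm needs to know the problem parameters and sends up to $K$ vectors per machine in a round. We also leave the factor $\log^2M$ unresolved.

## A Hidden Chains and Randomized Algorithms

This appendix adapts the three-outcome oracle and the progress count of WBSS to a constraint set. Put $\beta=1/(20MKR)$, and let $\pi_j$ set all coordinates after the $j$th to zero.

Let $\mathcal Y\subset\mathbb R^d$ be compact and convex, let $u_1,\dots,u_L$ be random orthonormal vectors, and write $z(y)=(\langle u_j,y\rangle)_{j\le L}$. Let $\mathcal Z\subset\mathbb R^L$ be a convex set that always contains $z(\mathcal Y)$ and is mapped into itself by each $\pi_j$. Let $\Phi$ satisfy $\|\nabla^2\Phi\|\le C$ on $\mathcal Z$.

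**Definition 1.** These objects form a *$(G,\delta)$-hidden chain* if the following hold for $0\le j<L$.

- **(a)** If $z=\pi_jz\in\mathcal Z$, then $|\partial_{j+1}\Phi(z)|\le G$, and $\partial_l\Phi(z)=0$ for $l\ge j+2$.
- **(b)** For each fixed $y\in\mathcal Y$, $\ \mathbb P\big(\max_{l>j}|z_l(y)|>\delta\mid u_1,\dots,u_j\big)\le\beta$.

**Lemma 1.** *For a hidden chain and $p\in(0,1]$, the function $\Phi(z(y))$ has an unbiased gradient oracle on $\mathcal Y$ with variance at most*

$$
G^2\frac{1-p}{p}+\frac{C\delta^2L}{\beta}
$$

*and with the following property. Suppose $N\le L$, and either $N>KR$ or $N\ge4R(2Kp+\log M)$. Then the output $\hat y$ of any algorithm satisfies $|z_N(\hat y)|\le\delta$ with probability at least $1/2$.*

*Proof.* For a query $y$, put $z=z(y)$. Let $j$ be the largest index with $|z_j|>\delta$, or $0$ if there is none. Set $g_1=\nabla\Phi(\pi_jz)$, $g_0=\pi_jg_1$ and $g_2=\nabla\Phi(z)$. Draw independent Bernoulli coins $\xi$ and $\xi'$ with means $p$ and $\beta$. The oracle returns

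$$
g_0+\frac\xi p(g_1-g_0)+\frac{\xi'}\beta(g_2-g_1),
$$

read as coefficients of $u_1,\dots,u_L$. This is unbiased. The variance bound follows from $\|g_1-g_0\|\le G$ and $\|g_2-g_1\|\le C\delta\sqrt L$.

Assign a count $n$ to each query. For every completed round, take the largest number of coins $\xi=1$ on any one machine, and sum over those rounds. Then add the number of such coins drawn earlier in the current round on the querying machine. Give the output the count for all $R$ rounds. The counts depend only on the coins.

Consider a modified run in which $\xi'=0$ always, and in which the index $j$ for a query of count $n$ is chosen only among indices at most $n$. By (a), the answer is determined by the query, the coin $\xi$, and the vectors $u_l$ with $l\le n+\xi$. By induction, once all coins are fixed, a query or output of count $n$ is a function of the vectors $u_l$ with $l\le n$.

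By (b), each such point has $|z_l|\le\delta$ for all $l>n$, except with probability $\beta$. If this holds at every query and no coin $\xi'$ equals one, then the true and modified runs coincide. So, except with probability $(2MKR+1)\beta\le3/20$, the true output has $|z_l|\le\delta$ beyond its count.

The final count is at most $KR$. Also, for $X_1,\dots,X_M\sim\mathrm{Bin}(K,p)$,

$$
\mathbb E\max_mX_m\le\log\big(M\,\mathbb Ee^{X_1}\big)\le\log M+2Kp .
$$

Under either hypothesis on $N$, the final count is therefore below $N$ with probability at least $3/4$, using Markov's inequality in the second case. ∎

## B Proof of Theorem 1

Fix integers $J,\theta\ge1$, and put $N=J\theta$ and $L=N+\theta$. Define $\Phi$ on $\mathbb R^L$ by (2), with $I_i=\{(i-1)\theta+1,\dots,i\theta\}$ and the convention $z_j=J$ for $j\le0$. Let $\mathcal Z$ consist of the points within Euclidean distance $1/8$ of

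$$
\mathcal Z_0=\{f: J\ge f_1\ge\dots\ge f_L\ge0\}.
$$

The set $\mathcal Z$ is convex and closed under each $\pi_j$.

**Lemma 2.** *On $\mathcal Z$, the function $\Phi$ is convex, and:*

1. $\|\nabla^l\Phi\|\le C\theta^{-(l-2)/2}$ *for* $2\le l\le k+1$;
2. *property (a) holds with* $G=2$;
3. $\Phi(J,\dots,J)=0$ *and* $\Phi(z)\ge(J-z_N)^2/(6N)$.

*Proof.* For $f\in\mathcal Z_0$, monotonicity gives

$$
1+\sqrt{E_i(f)}\le1+f_{(i-1)\theta}-f_{i\theta}\le\rho_i(f)\le2+f_{(i-2)\theta}-f_{(i+1)\theta}.
$$

The right-hand sides sum to at most $5J$. Both $\rho_i$ and $\sqrt{E_i}$ are $2$-Lipschitz, so on $\mathcal Z$,

$$
\rho_i\ge\tfrac12+\sqrt{E_i},\qquad \sum_{i=1}^J\rho_i\le6J. \tag{4}
$$

The map $(w,\rho)\mapsto\|w\|^2/\rho$ is convex and nonincreasing in $\rho>0$. Since $E_i$ is the squared norm of an affine map and $\rho_i$ is concave, $\Phi$ is convex.

**1)** The derivatives of $w\mapsto\sqrt{1+\|w\|^2}$ of each positive order are bounded independently of the dimension. Hence $\|\nabla^l\rho_i\|\le C\theta^{-l/2}$ for $1\le l\le k+1$. As $\rho_i\ge1/2$, the chain rule gives

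$$
\|\nabla^l(1/\rho_i)\|\le C\theta^{-l/2}\rho_i^{-2}.
$$

By (4), $E_i\le\rho_i^2$ and $\|\nabla E_i\|\le4\rho_i$. Also $\|\nabla^2E_i\|\le8$, and the higher derivatives of $E_i$ vanish. Leibniz's rule now bounds $\|\nabla^l(E_i/\rho_i)\|$ by $C\theta^{-(l-2)/2}$ for $l\ge2$.

The $i$th term involves only the coordinates in $I_{i-1}\cup I_i\cup I_{i+1}$, so each coordinate occurs in at most three terms. Applying Cauchy–Schwarz to two arguments of the tensor shows that summing over $i$ costs at most a factor of three.

**2)** Let $z=\pi_jz$ and $l>j$. If $l\in I_{i+1}$, then $\partial_l\rho_i=0$ because $z_l=0$. If $l\in I_{i-1}$, then $E_i=0$. So the denominators contribute nothing to $\partial_l\Phi$. The numerators contribute only when $l=j+1\le N$. In that case, with $l\in I_i$,

$$
|\partial_l\Phi|=2|z_j|/\rho_i\le2\sqrt{E_i}/\rho_i\le2 .
$$

**3)** The first claim is immediate. For the second, Cauchy–Schwarz and (4) give

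$$
(J-z_N)^2=\Big(\sum_{j=1}^N(z_{j-1}-z_j)\Big)^2\le\Phi(z)\cdot\theta\sum_i\rho_i\le6N\,\Phi(z).\qquad∎
$$

Next we build a known set that enforces monotonicity in unknown coordinates.

**Lemma 3.** *Let $0<\delta\le1/(4\sqrt L)$. There are a polytope $\mathcal Y$ and random orthonormal vectors $u_1,\dots,u_L$ such that $(J,\dots,J)\in z(\mathcal Y)\subseteq\mathcal Z$ and (b) holds. The diameter of $\mathcal Y$ is at most $3J\sqrt N$, and its dimension is polynomial in $L$, $1/\delta$ and $\log(1/\beta)$.*

*Proof.* Take a complete tree of depth $L$ with branching factor $n_0=\lceil2J/(\beta\delta)\rceil$. Split $\mathbb R^{d_0L}$ into $L$ blocks of dimension $d_0$. Give each node $\nu$ of depth $j\ge1$ a unit vector $e_\nu$ in block $j$, such that $|\langle e_\nu,e_{\nu'}\rangle|\le\delta/(2J)$ for distinct nodes. By Hoeffding's inequality, normalized random sign vectors achieve this with positive probability for some $d_0=O(J^2L\log n_0/\delta^2)$. Fix such a family.

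To each root-to-leaf path associate the point $J\sum_\nu e_\nu$, summed along the path. Let $\mathcal Y$ be the convex hull of these points. Each has norm $J\sqrt L\le J\sqrt{2N}$, which bounds the diameter.

Choose a uniformly random path $\nu_1,\dots,\nu_L$, and set $u_j=e_{\nu_j}$. The point associated with this path has $z=(J,\dots,J)$.

Fix $y\in\mathcal Y$ and a distribution on paths that represents it. Let $f_j$ be $J$ times the weight of the paths through $\nu_j$. Then $f\in\mathcal Z_0$ and $|z_j(y)-f_j|\le\delta/2$, so $z(y)\in\mathcal Z$.

Given $\nu_1,\dots,\nu_j$, the mean of $f_{j+1}$ is at most $J/n_0$. So $f_{j+1}\le\delta/2$, except with probability $\beta$. In that case, monotonicity of $f$ gives $|z_l(y)|\le\delta$ for every $l>j$. ∎

*Proof of Theorem 1.* It suffices to force each term separately and keep the hardest instance. Similarly, $\mathcal C$ is at most twice the larger of the two values obtained by replacing $1+D$ with $1$ and with $D$. The second value is needed only when $D\ge1$.

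Given a hidden chain and $\zeta,\lambda>0$, we use

$$
\mathcal X=\zeta\mathcal Y,\qquad F(x)=\lambda\zeta^2\,\Phi(z(x/\zeta)),
$$

and multiply the oracle of Lemma 1 by $\lambda\zeta$. A bound on the error averaged over the hidden vectors implies the same bound for one choice of them. Let $N_0=\lceil4R(2+\log M)\rceil$. Unless stated otherwise, $p=1/K$ and $\delta=c\sqrt{\beta/L}$, so the variance is at most $\lambda^2\zeta^2(G^2K+1)$.

**The term with $D$.** Suppose $D\ge1$. Take $J=\lfloor\min\{D,R\}\rfloor$ and $\theta=\lceil N_0/J\rceil$, so that $N_0\le N\le2N_0$. Use Lemmas 2 and 3 with $\zeta=B/(3J\sqrt N)$.

The gradient of $F$ is $C\lambda$-Lipschitz. Its $k$th derivative has Lipschitz constant at most $C\lambda(\zeta\sqrt\theta)^{-(k-1)}$, where $\zeta\sqrt\theta=B/(3J^{3/2})$. The variance is at most $5K\lambda^2\zeta^2$. So the pair is admissible for

$$
\lambda=c\min\left\{H,\ \ \frac{QB^{k-1}}{J^{3(k-1)/2}},\ \ \frac{sJ\sqrt R}{B}\right\}.
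$$

Since $J\le D$, the second entry is at least the third. By Lemmas 1 and 2, $\Phi\ge J^2/(24N)$ at the output with probability at least $1/2$. The expected error is therefore at least

$$
\frac{\lambda B^2}{432N^2}\ \ge\ \frac{c}{\log^2(2M)}\min\left\{\frac{HB^2}{R^2},\ \frac{\min\{D,R\}}{R}\cdot\frac{sB}{\sqrt R}\right\}.
$$

**The term with $1$.** Take $L=N=N_0$, and

$$
\Phi(z)=\sum_{j=1}^N(z_{j-1}-z_j)^2,\quad z_0=1,\qquad \mathcal Y=[-d_0^{-1/2},d_0^{-1/2}]^{d_0N},\qquad\mathcal Z=[-1,1]^N. \tag{5}
$$

Let the $u_j$ be independent normalized random sign vectors, with $u_j$ supported on block $j$. Property (a) holds with $G=2$. Hoeffding's inequality gives (b) when $d_0\ge2\delta^{-2}\log(2N/\beta)$.

The minimum value $0$ is attained at $\sum_ju_j\in\mathcal Y$, and $\Phi(z)\ge(1-z_N)^2/N$. With $\zeta=B/(2\sqrt N)$, the pair is admissible for $\lambda=c\min\{H,s\sqrt R/B\}$. The expected error is at least

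$$
\frac{\lambda B^2}{32N^2}\ \ge\ \frac{c}{\log^2(2M)}\min\Big\{\frac{HB^2}{R^2},\ \frac{sB}{R^{3/2}}\Big\}.
$$

**The depth term.** Use (5) with $L=N=KR+1$, $p=1$ and $\lambda=cH$. Choose $\delta\le1/2$ small enough that $C\lambda^2\zeta^2\delta^2N/\beta\le\sigma^2$. The expected error is at least $\lambda B^2/(32N^2)\ge cHB^2/(KR)^2$.

**The statistical term.** On $[-B/2,B/2]$, take $F(x)=\pm\mu x$ with Gaussian noise of variance $\sigma^2$, where $\mu=\sigma/(2\sqrt{MKR})$. By Pinsker's inequality, the two laws of the transcript are within total variation distance $1/2$. So for one of the two signs, the error is at least $\mu B/2$ with probability at least $1/4$. ∎

## C Proofs of Theorem 2 and Corollary 1

We track the potential

$$
P(S)=A\big(F(x)-F^*\big)+\tfrac12\|v-x^*\|^2 .
$$

All masses $A$ in the algorithm are deterministic. For a sequence of states $S_0,\dots,S_n$, define its *spread* as

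$$
V=\|v_n-v_0\|^2+\frac1n\sum_{t=1}^n\|v_t-v_0\|^2 .
$$

We use Hardy's inequality: $\sum_{t\le n}\big(\frac1t\sum_{j\le t}r_j\big)^2\le4\sum_{t\le n}r_t^2$ for all $r_j\ge0$.

**Lemma 4.** *If $2Ha^2\le A'$, then the step (3) satisfies*

$$
P(S')-P(S)\le a\langle g-\nabla F(y),\,x^*-v'\rangle-\tfrac14\|v'-v\|^2. \tag{6}
$$

*Every sequence of states satisfies*

$$
P(\operatorname{Av}(S_0,\dots,S_n))\le P(S_0)+\sum_tc_t\big(P(S_t)-P(S_{t-1})\big)-\frac V{18}. \tag{7}
$$

*Proof.* Apply smoothness between $y$ and $x'$, and convexity from $y$ towards $x$ and $x^*$. This gives

$$
A'(F(x')-F^*)\le A(F(x)-F^*)+a\langle\nabla F(y),v'-x^*\rangle+\frac{Ha^2}{2A'}\|v'-v\|^2 .
$$

The projection satisfies

$$
a\langle g,v'-x^*\rangle\le\tfrac12\big(\|v-x^*\|^2-\|v'-x^*\|^2-\|v'-v\|^2\big).
$$

Together these give (6).

For (7), the first term of $P$ is the perspective of a convex function, so it is convex in $(A,Ax)$. If $p_t$ are the averaging weights, the Jensen gap of the second term is

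$$
\frac12\sum_{i<j}p_ip_j\|v_i-v_j\|^2\ \ge\ \frac16\sum_{t\ge1}p_t\|v_t-v_0\|^2=\frac V{18}.\qquad∎
$$

Within a block, the points $y_t^\circ$ are fixed in advance. We may therefore regard $g_t^\circ$ as being drawn at step $t$. Given the past, let $b_t$ be the bias of $\hat h_t$ and let $\sigma_t^2$ be its variance. Put

$$
\varepsilon_t^2=\|b_t\|^2+\sigma_t^2/K .
$$

The third phase of the block ensures that the bias enters only through its square.

**Lemma 5.** *Suppose $2Ha^2\le A_0$. A block with spread $V$ and output $S^+$ satisfies*

$$
\mathbb E\big[P(S^+)-P(S_0)\big]\le-\frac{\mathbb EV}{36}+C(aK)^2\Big(\frac{s^2}M+\frac1K\sum_t\mathbb E\varepsilon_t^2\Big).
$$

*Proof.* Write $g_t-\nabla F(y_t)=b_t+\xi_t$. The $\xi_t$ are martingale differences with conditional variance at most $\sigma^2/M+\sigma_t^2$. By (6) and Young's inequality,

$$
P(S_t)-P(S_{t-1})\le a\langle b_t,x^*-v_t\rangle+a\langle\xi_t,x^*-v_{t-1}\rangle+a^2\|\xi_t\|^2 .
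$$

The final correction increases the potential by at most $\langle e,x^*-\bar v\rangle+\frac12\|e\|^2$. We have $e=\eta-a\sum_tc_t(b_t+\xi_t)$, where $\eta$ has mean zero given the first two phases and $\mathbb E\|\eta\|^2\le(aK)^2s^2/M$.

Combine these bounds with (7). The terms containing $x^*$ cancel in expectation, and $\mathbb E[P(S^+)-P(S_0)]$ is at most

$$
\mathbb E\Big[a\sum_tc_t\langle b_t,\bar v-v_t\rangle+\Big\langle a\sum_tc_t\xi_t,\ \bar v-v_0\Big\rangle+a^2\sum_t\|\xi_t\|^2+\frac{\|e\|^2}2-\frac V{18}\Big].
$$

Here we used $\mathbb E\langle\xi_t,v_0-v_{t-1}\rangle=0$.

Now $\|\bar v-v_0\|^2\le V$ and $\frac1K\sum_t\|\bar v-v_t\|^2\le4V$. By Young's inequality, the first two terms total at most

$$
\frac V{36}+72a^2K\sum_t\|b_t\|^2+18\Big\|a\sum_tc_t\xi_t\Big\|^2 .
$$

Orthogonality of the $\xi_t$ bounds the last term in expectation. Together with Cauchy–Schwarz for the biases, it also bounds $\mathbb E\|e\|^2$ as claimed. ∎

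**Lemma 6.** *The difference estimate satisfies $\varepsilon_t^2\le C\gamma^2s^2\big(1+(\Lambda/s)^{2/k}\big)$.*

*Proof.* It suffices to show that $\varepsilon_t^2\le C\gamma^2s^2/\tau_*^2$. If $\tau_*<\gamma$, then the estimate is unbiased and $\varepsilon_t^2\le2s^2$, which is enough.

Otherwise, put $q_\omega=q^\circ+\omega(q-q^\circ)$ and write

$$
h(\tau)=\tau\int_0^1\nabla^2F(\bar y+\tau q_\omega)\,(q-q^\circ)\,d\omega .
$$

Expand $\nabla^2F$ about $\bar y$ to order $k-2$. This shows that $h(\tau)$ is within $\Lambda\tau^k$ of a polynomial of degree at most $k-1$ that vanishes at $0$. Interpolation reproduces this polynomial exactly.

The Lagrange basis polynomial of each nonzero node vanishes at $0$, so its value at $\gamma\le\tau_*$ is at most $C\gamma/\tau_*$ in absolute value. Hence $\sigma_t^2\le C\gamma^2\sigma^2/\tau_*^2$, and

$$
\|b_t\|\le C\frac\gamma{\tau_*}\Lambda\tau_*^k+\Lambda\gamma^k\le C\frac{\gamma s}{\tau_*}.\qquad∎
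$$

The next lemma shows that the two spreads pay for the interpolation error.

**Lemma 7.** *Consider a window that starts with mass $A^0\ge A$. Suppose that*

$$
\frac{2H\alpha^2}{K^2}\le A\qquad\text{and}\qquad \frac{\alpha^2s^2\chi}{\theta}\le c,\quad\text{where }\ \chi=\Big(\frac Qs\Big)^{2/k}\Big(\frac{\alpha\theta}A\Big)^2\theta^{-1/k}. \tag{8}
$$

*Then the window adds at least $\alpha\theta/18$ to the mass, and it increases $\mathbb EP$ by at most $C\alpha^2s^2(\theta/M+1/\theta)$.*

*Proof.* Let $V_r$ be the spread of block $r$, and let $W$ be the spread of $S^0,\dots,S^\theta$.

Block $r$ adds mass $\kappa r\alpha/\theta$, where $\kappa=\frac1K\sum_tc_t\in[\frac13,\frac23]$. Averaging over the window retains at least a third of each addition, which proves the claim about the mass.

The mass added by block $r$ is placed at $u^{(r)}=\sum_tc_tv_t/\sum_tc_t$, and $\|u^{(r)}-v^{r-1}\|^2\le2V_r$. Consequently, for $r\ge2$,

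$$
m_r=\frac{\kappa\alpha\,r(r-1)}{2\theta},\qquad \bar u_r=\frac2{r(r-1)}\sum_{j<r}j\,u^{(j)} .
$$

In particular, $\gamma\le6/r$ and $m/A_t\le\alpha\theta/A$ throughout every block $r$.

Put $X_t=\|w_t-v_0\|$ within block $r$, and put $Y_r=\|v^{r-1}-\bar u_r\|$. Then

$$
X_t\le\frac2t\sum_{j\le t}\|v_j-v_0\|,\qquad
Y_r\le\|v^{r-1}-v^0\|+\frac2r\sum_{j<r}\Big(\sqrt{2V_j}+\|v^{j-1}-v^0\|\Big).
$$

Hardy's inequality gives

$$
\frac1K\sum_tX_t^2\le16V_r,\qquad \sum_rY_r^2\le C\Big(\theta W+\sum_rV_r\Big). \tag{9}
$$

By definition, $\Lambda\le Q(\alpha\theta/A)^kX_t(X_t+Y_r)^{k-1}$. The weighted AM–GM inequality gives

$$
X_t^{2/k}(X_t+Y_r)^{2-2/k}\le\theta^{-1/k}\big(\theta X_t^2+(X_t+Y_r)^2\big).
$$

Since $a_rK\gamma\le6\alpha/\theta$, Lemma 6 yields

$$
(a_rK)^2\varepsilon_t^2\le\frac{C\alpha^2s^2}{\theta^2}\big(1+\chi(\theta X_t^2+Y_r^2)\big).
$$

Apply (7) to the window and Lemma 5 to each block, and then use (9). The change in $\mathbb EP$ is at most

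$$
C\alpha^2s^2\Big(\frac\theta M+\frac1\theta\Big)+\Big(\frac{C\alpha^2s^2\chi}\theta-\frac1{108}\Big)\,\mathbb E\Big[W+\sum_rV_r\Big].
$$

By (8), the last term is nonpositive. ∎

*Proof of Theorem 2.* We use the following result of Lan (2012, Corollary 1). With $T$ sequential feasible queries of variance at most $\sigma^2$, AC-SA has expected error $O(HB^2/T^2+\sigma B/\sqrt T)$.

Running it for $R$ steps with batches of size $MK$ gives the first entry of $\mathcal C$. Running it for $KR$ steps on one machine gives the second. Since the parameters are known, we can select the best method in advance. It remains to attain $CU(R)$, where

$$
U(n)=\frac{HB^2}{K^2n^2}+\frac{sB}{\sqrt{Mn}}+\frac{sB\,\bar D_n}{n^{3/2}},\qquad \bar D_n=1+\Big(\frac{QB^k}{s\sqrt n}\Big)^{\frac2{3k-1}} .
$$

**One stage.** We claim that, given $x\in\mathcal X$ and $2kn$ rounds, we can produce $x^+$ with

$$
\mathbb EF(x^+)-F^*\le\tfrac18\big(F(x)-F^*\big)+CU(n). \tag{10}
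$$

If $\bar D_n>n$, single-machine AC-SA does this. Otherwise, set

$$
\theta=\lfloor n/\bar D_n\rfloor,\qquad J=\lfloor n/\theta\rfloor,\qquad A=\frac{c_1B^2}{U(n)},\qquad \alpha=\frac{126A}{J\theta}\le\frac{252A}n,
$$

where $c_1$ is a small constant. Run $J$ windows from $(A,Ax,x)$, and let $x^+$ be the $x$ component of the final state.

The two conditions in (8) follow from

$$
\frac1A\ge\frac{CH}{K^2n^2}\qquad\text{and}\qquad\frac1A\ge\frac{Cs^{1-1/k}Q^{1/k}\,\theta^{\frac{k-1}{2k}}}{n^2}.
$$

Both hold when $c_1$ is small enough. The first is immediate. For the second, note that

$$
\frac{s^{1-1/k}Q^{1/k}\theta^{\frac{k-1}{2k}}B^2}{n^2}\le\frac{sB}{n^{3/2}}\Big(\frac{QB^k}{s\sqrt n}\Big)^{1/k}\bar D_n^{-\frac{k-1}{2k}}\le\frac{sB\,\bar D_n}{n^{3/2}} .
$$

By Lemma 7, the final mass is at least $8A$. The initial potential is at most $A(F(x)-F^*)+B^2/2$. Hence

$$
\mathbb EF(x^+)-F^*\le\frac{F(x)-F^*}8+\frac{B^2}{16A}+\frac{CAs^2}n\Big(\frac1M+\frac1{\theta^2}\Big).
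$$

Since $\theta\ge n/(2\bar D_n)$, the last term is at most $CA\,U(n)^2/B^2$. This proves (10).

**Doubling.** One round of single-machine AC-SA has error at most $CU(1)$. Follow it by stages with $n=2,4,8,\dots$ for as long as the budget allows. Since $U(n/2)\le4U(n)$, induction on (10) bounds the error after stage $n$ by $CU(n)$.

The stages up to $n$ use at most $4kn$ rounds in total. So the last completed stage has $n\ge R/(8k)$, where the initial round counts as $n=1$. Its error is at most $CU(R)$. ∎

*Proof of Corollary 1.* Put $R_1=\sqrt{HB^2/\epsilon}$ and $R_2=\sqrt M\,\big(QB^{k+1}/(M\epsilon)\big)^{2/(3k+1)}$. Substituting $s=\epsilon\sqrt{MR}/B$ gives

$$
\frac{\mathcal C}\epsilon=\min\left\{\Big(\frac{R_1}R\Big)^2,\ \ \sqrt M,\ \ \frac{\sqrt M}R+\Big(\frac{R_2}R\Big)^{\frac{3k+1}{3k-1}}\right\}.
$$

If $R\ge R^*=\min\{R_1,\sqrt M+R_2\}$, this is at most $2$, and Theorem 2 applies.

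Conversely, Theorem 1 forces $\mathcal C/\epsilon=O(\log^2M)$. For large $M$, the middle entry cannot be that small. Either remaining entry then gives $R=\Omega(R^*/\log^2M)$. ∎

## D Proof of Theorem 3

We may assume that the ball is centered at the origin.

**Lower bound.** Use the quadratic and the hidden vectors of (5), but let $\mathcal Y$ and $\mathcal Z$ be Euclidean balls of radius $\sqrt N$. Property (a) holds with $G=2\sqrt N$, and (b) holds when $d_0\ge2N\delta^{-2}\log(2N/\beta)$.

With $\zeta=B/(2\sqrt N)$, the variance is at most $2K\lambda^2B^2$. So $\lambda=c\min\{H,s/B\}$ is admissible, and the expected error is again at least $\lambda B^2/(32N^2)$. The depth and statistical terms follow exactly as in Appendix B.

**Upper bound.** Use $\theta=1$, and change only the difference estimate. With $u=y_t-y_t^\circ$, take

$$
\hat h_t=\frac{\|u\|}B\left(g\Big(\frac{Bu}{2\|u\|}\Big)-g\Big(-\frac{Bu}{2\|u\|}\Big)\right),
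$$

and take $\hat h_t=0$ if $u=0$. Both queries are feasible, and the estimate is unbiased because $\nabla F$ is affine. Since $\|u\|\le\alpha X_t/A$,

$$
\varepsilon_t^2\le\frac{2s^2\alpha^2X_t^2}{A^2B^2}.
$$

By (9), the term $-\mathbb EV/36$ in Lemma 5 absorbs this error whenever $s\alpha^2\le cAB$. Each window then increases $\mathbb EP$ by at most $C\alpha^2s^2/M$.

In a stage of $n$ windows with $\alpha=126A/n$, this condition reads $1/A\ge Cs/(Bn^2)$. Hence (10) holds with

$$
U(n)=\frac{HB^2}{K^2n^2}+\frac{sB}{\sqrt{Mn}}+\frac{sB}{n^2}.
$$

The doubling argument is unchanged. Choosing the better of this method and minibatch AC-SA completes the proof. ∎
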